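# Optimal Linear Rates of First Order Algorithms for Scalar Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $n$ networked agents can minimize a sum of smooth strongly convex functions of one variable, when an iteration consists of one gradient evaluation per agent and $T$ rounds of communication. Mansoori and Wei proved a linear rate in this setting. We bound the best worst-case linear rate $\rho$ of any algorithm, allowing messages of any size. Let $\kappa>1$ be the condition number, $D$ the diameter, and $H=\lceil D/T\rceil$. For $T\ge D$, the best deterministic rate is within an absolute constant factor of $1-1/\kappa$. For fixed $\kappa$ and large $n$, the best randomized rate is then $n^{-1/3}$ up to logarithmic factors, although all gradients are exact. More generally, it satisfies $\rho^{2H+1}=1/(nH^2)$ up to logarithmic factors whenever two constant fractions of the agents are $H$ iterations apart. On every large network, for fixed $\kappa$ and any fixed dimension, the best randomized exponent $\log(1/\rho)$ has order $(\log n)/H$.

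## I. Introduction

Consider $n\ge3$ agents that wish to compute
$$x^*=\operatorname*{argmin}_{x\in\mathbb R}\ \sum_{i=1}^n f_i(x).\tag{1}$$
Only agent $i$ can evaluate $f_i'$, and messages travel along a fixed connected undirected graph of diameter $D$. Each $f_i$ is $m$-strongly convex with an $L$-Lipschitz derivative. We write $\kappa=L/m>1$ and $\theta=1-1/\kappa$.

Mansoori and Wei [1] solve (1) by a primal-dual method whose iterations use one gradient per agent and $T$ communication rounds. They prove that the error after $k$ iterations is $O((1+\delta)^{-k/2})$, and they leave the best choice of $T$ unresolved (see also [2]). Under the stepsize conditions of their main theorem, its proof yields $\delta\le1/(2\kappa\chi)$ for every $T$, where $\chi$ is the condition number of the graph Laplacian. On a ring this is $O(1/(\kappa n^2))$. We study how far any algorithm can improve this rate on the same problem with the same budget per iteration.

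One line of later work sharpens the analysis of particular methods, such as EXTRA [3], [4] and gradient tracking [5]. Another determines the dimension-free complexity, which is $\Theta(\sqrt\kappa\log(1/\epsilon))$ gradients and $\Theta(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds in the worst case [6]–[8]. These lower bounds use instances whose dimension grows with the number of iterations, so they do not apply to (1). Bounds in fixed dimension are known for the number of transmitted bits [9]. Randomization is known to reduce the total number of component gradients needed for a finite sum [10]. Here, however, every component is evaluated in every iteration.

The closest results concern search for the root of a single function. The rate $\theta/2$ goes back to Chernous'ko [11], and search with delayed answers is treated in [12]–[14]. Our deterministic algorithms are taken from this literature. Its lower bounds do not cover (1), because agents can query different points and see nearby answers early.

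Let $H=\lceil D/T\rceil$, and let $\rho_{\rm det}$ and $\rho_{\rm ran}$ be the best deterministic and randomized rates with unrestricted messages. Suppose that two constant fractions of the agents are $H$ iterations apart. This holds on every network if $T\ge D$, and for every $T$ on two cliques of size $\Omega(n)$ joined by a path. For fixed $\kappa$ we prove that
$$\rho_{\rm det}^{\,H}\approx\frac1H,\qquad\qquad \rho_{\rm ran}^{\,2H+1}\approx\frac1{nH^2}.\tag{2}$$
The first relation holds up to a factor $O(\log 2H)$. The second holds for large $n$, up to a fixed power of $\log n$. Thus randomization makes the linear rate improve with the number of agents, which is impossible deterministically. We also find the order of $\log(1/\rho_{\rm ran})$ on every large network and in every fixed dimension.

To our knowledge, the randomized algorithm and both lower bounds are new. The algorithm uses the multilevel Monte Carlo idea of Heinrich and Sindambiwe [15]. The lower bounds build on two classical tools, resisting oracles [16] and Gaussian priors [17].

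Section II gives the model and the algorithms, and Section III analyzes them. Section IV proves the lower bounds, Section V draws the consequences, and Section VI concludes.

## II. Algorithm Development

We work under two assumptions.

**Assumption 1.** Each $f_i$ is twice differentiable, satisfies $m\le f_i''\le L$, and has its minimizer in $[-1,1]$.

Put $g_i=f_i'$ and $\bar g=\frac1n\sum_ig_i$. Then $x^*\in[-1,1]$ is the root of $\bar g$, and
$$m|x-x^*|\le|\bar g(x)|\le L|x-x^*|.\tag{3}$$

**Assumption 2.** The agents know the graph, $m$ and $L$. In iteration $k=1,2,\dots$, agent $i$ chooses a *query* $q_i^k$ and receives the *answer* $g_i(q_i^k)$. Neighbors then exchange arbitrary messages for $T$ rounds, and agent $i$ outputs an estimate $x_i^k$. Every action of an agent is a measurable function of what it has received and, in a randomized algorithm, of a random seed.

An algorithm *attains the rate* $\rho$ if there is a constant $C_0$ such that, for every instance and every $k$,
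$$\max_i|x_i^k-x^*|\le C_0\rho^k\quad\text{with probability at least }1/2.$$
The constant may depend on the graph, $T$, $m$ and $L$, but not on the instance. We define $\rho_{\rm det}$ and $\rho_{\rm ran}$ as the infima of the rates attained by deterministic and by randomized algorithms. The method of [1], started at zero and with each edge multiplier stored at both endpoints, attains $(1+\delta)^{-1/2}$ in this sense.

Logarithms are natural, $C$ and $O(\cdot)$ involve absolute constants, and "$n$ large" means $n\ge n_0(\kappa)$.

Our algorithms forward all queries and answers. Those of iteration $k$ are therefore known to every agent at the start of iteration $k+H$.

The first algorithm is delayed binary search [13], [14]. Let $\rho_H\in(0,1)$ solve $\rho+\rho^H=1$. Build a binary tree of intervals whose root $[-1,1]$ has label $1$. A node with label $j$ has length $2\rho_H^{j-1}$. It is split into a left child with label $j+1$ and a right child with label $j+H$.

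> **Algorithm 1 (iteration $k$).** Descend from the root. At a node with label at most $k-H$, move toward $x^*$ using the sign of $\bar g$ at its split point. At a node with label in $(k-H,k)$, move left. On reaching a node with label $k$, every agent queries its split point.

The second algorithm lets the agents query different random points, in order to learn the shape of $\bar g$. One answer per agent says little about this shape, since each $g_i$ has its own unknown offset. We therefore use differences of two answers of the same agent. The earlier answer comes from a longer search interval and is only occasionally close enough to help. This is the source of the exponent $2H+1$, rather than $2H$, in (2).

Define
$$b=\Big\lceil\frac H{\log n}\Big\rceil,\quad \Delta=\Big\lceil\frac{H-1}b\Big\rceil+1,\quad \Lambda^{2\Delta+1}=\frac{nb^2}{\log^5n},\quad K=\Delta\lceil\log n\rceil.\tag{4}$$
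Since $b\le H<n$, we have $1<\Lambda\le n$ and $K\le n$ for $n$ large. We group the iterations into batches of $b$. Since $(\Delta-1)b\ge H-1$, batch $t$ is known to every agent when batch $t+\Delta$ starts.

The algorithm first evaluates $\bar g$ at $x=0$ and then repeats the following epoch. Every agent outputs the current $x$.

> **Algorithm 2 (one epoch).** Let $R=|\bar g(x)|/m$, and stop if $R=0$. The interval $J_t$ has length $2R\Lambda^{\Delta-t}$.
>
> 1. Center $J_0,\dots,J_\Delta$ at $x$.
> 2. In batch $t=0,\dots,K$, divide $J_t$ into $b$ equal cells. Each agent draws a fresh independent uniform number in $[0,1)$ and queries the point at that relative position in every cell.
> 3. Once batch $t\ge1$ is known, let $y_t$ minimize $|\hat g_t|$, defined in (5), over $nb+1$ equally spaced points of $J_t$ that include its endpoints. Let $J_{t+\Delta}$ be the subinterval of $J_{t+\Delta-1}$ of the prescribed length whose center is nearest to $y_t$.
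> 4. Every agent queries $y_K$. Replace $x$ by $y_K$ if $|\bar g(y_K)|<|\bar g(x)|$.

To define $\hat g_t(y)$, let $I_0$ be a cell of $J_t$ containing $y$, and put
$$I_j=y+2^{-j}(I_0-y),\qquad 1\le j\le B:=\lfloor\log_2\sqrt{n/\Lambda}\rfloor.$$
Let $q_i$ be the query of agent $i$ in $I_0$ from batch $t$, and set $Y_{i0}=g_i(q_i)$. For $j\ge1$, agent $i$ has at most one query $q_i^-$ from batch $t-1$ in $I_j$. If it has one and $q_i\in I_{j-1}$, set
$$Y_{ij}=\Lambda2^{2j-1}\big(g_i(q_i^-)-g_i(q_i)\big).$$
Otherwise set $Y_{ij}=0$. The estimator is
$$\hat g_t(y)=\frac1n\sum_{i=1}^n\sum_{j=0}^BY_{ij}.\tag{5}$$

## III. Convergence Analysis

Theorem III.1 records the deterministic rates. Lemma III.2 bounds the error of the estimator, and Theorem III.3 uses it to obtain the randomized rate.

**Theorem III.1.** *On every network, $\rho_{\rm det}\le\min\{\rho_H,(\theta/2)^{1/H}\}$. For $H\ge3$ we have $\rho_H^H\le(\log H)/H$.*

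*Proof.* Call a node *true* if it lies on the path toward $x^*$, with ties resolved to the left. We show by induction on $k$ that a true node with label $k$ has its split point queried in iteration $k$.

By the induction hypothesis, the descent in iteration $k$ has the signs it needs, and it moves correctly at all labels up to $k-H$. It cannot skip label $k$, since it moves right only from such labels. If the true path contains label $k$, then that path also moves left at all labels in $(k-H,k)$. Hence the descent reaches the true node with label $k$.

After iteration $k$, every agent therefore knows a true node of length at most $2\rho_H^{k+1-H}$. This gives the rate $\rho_H$.

For the second rate, suppose $x^*\in[q-w,q+w]$. All agents query $q$ and wait for the answers. By symmetry assume $\bar g(q)=-v\le0$. By (3), $x^*-q$ lies in $[v/L,\min\{v/m,w\}]$, an interval of length at most $\theta w$. Thus $H$ iterations shrink the search interval by the factor $\theta/2$.

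Finally, put $y=H\log(1/\rho_H)$. Then $e^{-y}=1-\rho_H\le y/H$, so $ye^y\ge H$. For $H\ge3$ this gives $y\ge\log H-\log\log H$. ∎

**Lemma III.2.** *Fix intervals $J_t\subset J_{t-1}$ with length ratio $\Lambda$, and fix $y\in J_t$. Put $w=|J_t|/b$ and $\eta=Lw\sqrt{\Lambda/n}$. For $n$ large, with probability at least $1-n^{-9}$ over the draws of the two batches,*
$$|\hat g_t(y)-\bar g(y)|\le C\eta\log^2n.$$

*Proof.* For $j\ge1$, agent $i$ has an earlier query in $I_j$ with probability $2^{-j}/\Lambda$. Independently, $q_i\in I_{j-1}$ with probability $2^{1-j}$. Given these events, the two queries are uniform in the respective intervals. Hence $\mathbb EY_{ij}$ is the mean of $g_i$ over $I_j$ minus its mean over $I_{j-1}$.

The sum over $j$ telescopes, so $\mathbb E\hat g_t(y)$ is the mean of $\bar g$ over $I_B$. This differs from $\bar g(y)$ by at most $Lw2^{-B}\le2\eta$.

The difference of answers in $Y_{ij}$ has absolute value at most $Lw2^{1-j}$. Thus, for $j\ge1$,
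$$|Y_{ij}|\le Lw\Lambda2^j\le n\eta,\qquad \mathbb EY_{ij}^2\le2\Lambda L^2w^2=2n\eta^2.$$
Also $|Y_{i0}-\mathbb EY_{i0}|\le Lw$. For each $j\ge0$, the independent variables $(Y_{ij}-\mathbb EY_{ij})/n$ are therefore bounded by $2\eta$ and have total variance at most $2\eta^2$.

By Bernstein's inequality, their sum exceeds $u\eta$ in absolute value with probability at most $2\exp(-u^2/(4+4u/3))$. For $u=20\log n$ this is at most $2n^{-10}$. A union bound over the $B+1=O(\log n)$ levels completes the proof. ∎

**Theorem III.3.** *On every network with $n$ large,*
$$\rho_{\rm ran}^{\,2H+1}\le\frac{\log^8n}{nH^2}.$$

*Proof.* Consider one epoch, fix $t\ge1$, and condition on everything before batch $t-1$. This determines $J_{t-1}$. If $\Delta\ge2$, it also determines $J_t$. If $\Delta=1$, it leaves at most $nb+1\le n^2$ possibilities for $J_t$, one for each value of $y_{t-1}$.

Apply Lemma III.2 to each possibility and each of its grid points. With probability at least $1-Kn^4n^{-9}\ge1-1/n$, the bound of the lemma holds at every grid point for every $t\le K$. Call such an epoch *successful*.

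We claim that in a successful epoch every $J_t$ contains $x^*$. For $t\le\Delta$ this follows from (3). If $x^*\in J_t$, some grid point has $|\bar g|\le Lw/n\le\eta$. The choice of $y_t$, together with (3) and (4), then gives
$$|y_t-x^*|\le\frac{C\eta\log^2n}m=\frac{C\kappa|J_t|\Lambda^{-\Delta}}{\sqrt{\log n}}\le\frac{|J_{t+\Delta}|}2.$$
If also $x^*\in J_{t+\Delta-1}$, it follows that $x^*\in J_{t+\Delta}$. This proves the claim by induction.

In particular $|y_K-x^*|\le R\Lambda^{-K}$. A successful epoch therefore multiplies $|\bar g(x)|$ by at most $\kappa\Lambda^{-K}$, and no epoch increases it.

An epoch takes at most $(K+1)b+2H\le(K+3\Delta)b$ iterations. By Markov's inequality, among any given number of epochs, the fraction that fail is at most $2/n$ with probability at least $1/2$. Hence
$$\log\frac1{\rho_{\rm ran}}\ge\Big(1-\frac2n\Big)\frac{K\log\Lambda-\log\kappa}{(K+3\Delta)b}.$$
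From (4),
$$b(2\Delta+1)\le2H+1+5(b-1)\le(2H+1)(1+3/\log n).$$
Since $\Delta/K\le1/\log n$ and $\log\Lambda^{2\Delta+1}\le3\log n$, we obtain
$$(2H+1)\log\frac1{\rho_{\rm ran}}\ge\log\Lambda^{2\Delta+1}-O(1)\ge\log\frac{nH^2}{\log^7n}-O(1).$$
This proves the theorem for $n$ large. ∎

## IV. Lower Bounds

Call the network *$(\sigma,h)$-separated*, for an integer $h\ge1$, if it has disjoint sets $S,S'$ of $N=\sigma n\ge1$ agents each with $\lceil\operatorname{dist}(S,S')/T\rceil\ge h$. We fix such sets and put $U=S\cup S'$.

A message crosses at most $T$ edges per iteration. Every deterministic algorithm therefore has the following property, and the same property with $S$ and $S'$ exchanged.

**Causality.** The queries of $S$ up to iteration $t+h$, and those of $S'$ up to iteration $t+1$, are determined by the functions of the agents outside $S'$ and the answers received by $S'$ up to iteration $t$.

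Let $\mu=(L+m)/2$ and $\nu=(L-m)/2$, so that $\theta/2\le\nu/\mu\le1$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\omega'|\le3$. Smooth functions $g_i$ define an instance satisfying Assumption 1 if $|g_i'-\mu|\le\nu$ and $g_i(x)=\mu x$ outside $(-1,1)$.

Theorem IV.1 treats deterministic algorithms. For randomized ones, Lemma IV.2 reduces the question to a finite number of iterations and Lemma IV.3 supplies the hard distribution. Theorem IV.4 combines them.

**Theorem IV.1.** *On a $(\sigma,h)$-separated network, $\rho_{\rm det}^{\,h}\ge\sigma\theta/(60h)$.*

*Proof.* Fix a deterministic algorithm and put $\gamma=\sigma\theta/(60h)$. For each $j\ge0$ we construct an instance, with solution $c$, such that $r=\gamma^j$ and $I=(c-r,c+r)\subset(-1,1)$ have two properties:

- every $g_i$ has slope $\mu$ on $I$;
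- at most $N/2$ of the queries made by $U$ in the first $jh$ iterations lie in $I$.

For $j=0$ take $g_i(x)=\mu x$. Given instance $j$, let $F\subset S$ and $F'\subset S'$ consist of the agents that made no query in $I$ during the first $jh$ iterations. Both sets have at least $N/2$ elements.

Draw $\xi,\xi'$ independently and uniformly from $[-1,1]$. For $i\in F$, add
$$\xi\,\frac{\nu r}3\,\omega\Big(\frac{x-c}r\Big)$$
to $g_i$, and do the same with $\xi'$ for $i\in F'$. The new instance satisfies Assumption 1, and the first $jh$ iterations are unchanged. Its solution is
$$c'=c-\frac{\nu r}{3\mu n}\big(|F|\xi+|F'|\xi'\big).$$
Since $|c'-c|\le r/3$ and $\gamma\le1/6$, the interval $I'=(c'-\gamma r,c'+\gamma r)$ lies where the added terms are constant. This gives the first property.

By causality, the queries of $S$ in the first $(j+1)h$ iterations do not depend on $\xi'$. Given $\xi$, the point $c'$ is uniform on an interval of length at least $\sigma\theta r/6$. Each of these queries thus lies in $I'$ with probability at most $12\gamma/(\sigma\theta)=1/(5h)$. The same holds for $S'$.

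Only the old queries in $I$ and the $2Nh$ new queries can lie in $I'$. The expected number that do is at most $(N/2+2Nh)/(5h)\le N/2$. Some choice of $(\xi,\xi')$ therefore gives instance $j+1$.

The estimates after $jh$ iterations are the same for all $(\xi,\xi')$, while $c'$ ranges over an interval of length at least $\sigma\theta\gamma^j/6$. On some instance the error is therefore at least $\sigma\theta\gamma^j/12$. Letting $j\to\infty$ proves the theorem. ∎

This adversary uses the locations of the queries, so it does not work against a randomized algorithm. We need a distribution of instances fixed in advance.

Call a random family of smooth functions $u_1,\dots,u_n$ *$(k,\epsilon,\zeta)$-hard* if the following hold.

- We have $u_i=0$ for $i\notin U$, and $|u_i|,|u_i'|\le\nu/7$ everywhere for all $i$.
- Let $z$ be the solution of the instance $g_i(x)=\mu x+u_i(x)$. For every deterministic algorithm, the probability that an agent of $U$ queries a point of $(z-\epsilon,z+\epsilon)$ in the first $k$ iterations is at most $\zeta$.

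The first condition implies $|z|\le1/7$.

**Lemma IV.2.** *If a $(k,\epsilon,\zeta)$-hard family exists with $\epsilon\le1/4$ and $\zeta<1$, then $\rho_{\rm ran}\ge\epsilon^{1/((1-\zeta)k)}$.*

*Proof.* Take independent copies $u^0,\dots,u^{J-1}$ of the family, with solutions $z_0,\dots,z_{J-1}$. We insert each copy, rescaled, at the solution of the instance built so far. Start from $g_i^0(x)=\mu x$ and $c_0=0$, and define
$$v_i^j(x)=g_i^j(c_j)+\mu(x-c_j)+\epsilon^ju_i^j\Big(\frac{x-c_j}{\epsilon^j}\Big),$$
$$g_i^{j+1}(x)=g_i^j(x)+\omega\Big(\frac{x-c_j}{\epsilon^j}\Big)\big(v_i^j(x)-g_i^j(x)\big),\qquad c_{j+1}=c_j+\epsilon^jz_j.$$

Let $I_j=(c_j-\epsilon^j,c_j+\epsilon^j)$. Since $1/7+1/4<1/2$, we have $I_{j+1}\subset I_j$ and $g_i^{j+1}=v_i^j$ on $I_{j+1}$. By induction, $c_j$ is the root of $\bar g^j$, and the slope of $g_i^j$ on $I_j$ is within $\nu/7$ of $\mu$.

It follows that $|v_i^j-g_i^j|\le2\nu\epsilon^j/7$ on $I_j$. The slope of $g_i^{j+1}$ there is thus within $\nu/7+6\nu/7=\nu$ of $\mu$. Hence $g^J$ satisfies Assumption 1. Agents outside $U$ keep the function $\mu x$ throughout.

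Fix the seed of an algorithm and run it on $g^J$. Let $\tau_j$ be the first iteration in which an agent of $U$ queries a point of $I_j$. Then $\tau_{j+1}\ge\tau_j$. Since $g^J=g^j$ outside $I_j$, the time $\tau_j$ and the run up to the start of that iteration are determined by $u^0,\dots,u^{j-1}$.

Condition on these copies, and suppose $\tau_j<\infty$. The time $\tau_{j+1}$ is the same in the runs on $g^J$ and on $g^{j+1}$. An agent can compute one value of $g_i^{j+1}$ from one value of $u_i^j$. So the run on $g^{j+1}$, from iteration $\tau_j$ onward, is a rescaled run of a deterministic algorithm on the instance $\mu x+u_i^j(x)$. By hardness, $\tau_{j+1}\ge\tau_j+k$ with conditional probability at least $1-\zeta$. This inequality is trivial if $\tau_j=\infty$.

Fix $\zeta'\in(\zeta,1)$ and put $t=\lfloor(1-\zeta')kJ\rfloor$. Comparison with a binomial variable shows that $\tau_J>t+1$ with probability tending to one as $J\to\infty$, uniformly over algorithms and seeds.

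Apply this to the algorithm modified to query its estimates $x_i^t$ in iteration $t+1$, and average over the seed. For large $J$, some fixed instance has error at least $\epsilon^J$ after $t$ iterations with probability greater than $1/2$. An attained rate must then satisfy $C_0\rho^t\ge\epsilon^J$. Let $J\to\infty$ and then $\zeta'\to\zeta$. ∎

**Lemma IV.3.** *Let the network be $(\sigma,h)$-separated with $n$ large, and define*
$$k=h\lceil\log n\rceil,\qquad Q=\log^9n,\qquad \Gamma^{2h+1}=Q^3nh^2/\sigma^3.$$
*There is a $(k,\epsilon,1/\log n)$-hard family with $\Gamma^{-(k+h)}/(64n)\le\epsilon\le1/4$.*

*Proof.* Put $\epsilon_t=\Gamma^{-(t+h)}$ for $t\ge-h$. Let $\epsilon$ be the largest power of two not exceeding $\epsilon_k/(32n)$, and let $\mathcal R=\{1,\frac12,\frac14,\dots,\epsilon\}$. Since $h\le n$ and $\sigma\ge1/n$, we have $|\mathcal R|=O(\log^2n)$.

We will use the inequalities
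$$\sigma^2\Gamma^{2h}\ge Q^2h^2,\qquad \sigma^2\Gamma^{2h+1}/N\ge Q^2h^2.\tag{6}$$
The first follows from $2h/(2h+1)\ge2/3$ and $nh^2\ge h^3$. The second follows from $N=\sigma n$.

*Step 1: a Gaussian family.* Fix a smooth $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\psi(x-j)=1$. Put $a=L/\log^4n$. To an array $\xi$ associate the function
$$X_\xi(x)=a\sum_{r\in\mathcal R}\ \sum_{|j|\le3/r}r\,\xi_{r,j}\,\psi(x/r-j).$$
Take one *common* array for $S$, another for $S'$, and one *private* array for each agent of $U$. All entries are independent standard Gaussians. For $i\in U$, let $u_i$ be the sum of the functions of its common and private arrays.

There are $\exp(O(\log^2n))$ entries. Hence the event $\mathcal E$ that all are at most $C\log n$ in absolute value has probability at least $1-1/n$. On $\mathcal E$ we have $|u_i|,|u_i'|=O(a\log^3n)$, which is at most $\nu/7$ for $n$ large.

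The hard family will be this one conditioned on $\mathcal E$. Until the last step we work without conditioning. Fix a deterministic algorithm, extended measurably to arbitrary answers.

We also need cutoff functions. For $|x|\le1$ and $r\in\mathcal R$, let
$$P_{r,x}(y)=\sum_{j:\,|j-x/r|<2}\psi(y/r-j).$$
This function takes values in $[0,1]$, equals $1$ for $|y-x|\le r$, and vanishes for $|y-x|\ge3r$. Moreover, $arP_{r,x}=X_\xi$ for an array with $\|\xi\|^2\le4$.

*Step 2: conditional distributions.* Condition on the arrays of $S$ and on the answers received by $S'$ up to iteration $t$. Each such answer reveals a linear functional of the arrays of $S'$, and the functional is determined by the earlier information.

Conditioning on one answer at a time shows that these arrays remain Gaussian. Their covariance is the orthogonal projection onto the subspace $V_t$ of perturbations that change none of these answers.

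By causality, the query $q=q_i^{t+h}$ of an agent $i\in S$ is fixed by this conditioning. Thus $\bar g(q)$ is conditionally Gaussian. Its standard deviation, denoted $\operatorname{sd}(i,t+h)$, is the largest change of $\bar g(q)$ caused by a unit vector of $V_t$. We define $\operatorname{sd}(i,t+h)$ symmetrically for $i\in S'$.

*Step 3: a lower bound on the standard deviation.* On $\mathcal E$, let $d_i^t$ be the distance from $z$ to the queries of agent $i$ up to iteration $t$, with $d_i^t=\infty$ for $t\le0$. Consider the property
$$(\mathrm A_t)\qquad \#\{i\in U:d_i^t\le r\}\le Nr/\epsilon_t\quad\text{for all }r\in\mathcal R.$$
Let $1-h\le t\le k-h$. We claim that if $\mathcal E$, $(\mathrm A_t)$ and $(\mathrm A_{t-1})$ hold, then for $i\in U$,
$$|q_i^{t+h}-z|\le\epsilon_t/64\quad\Longrightarrow\quad\operatorname{sd}(i,t+h)\ge aQh\,\epsilon_{t+h}/400.\tag{7}$$

By symmetry assume $i\in S$, and write $x=q_i^{t+h}$. Let $s\in\mathcal R$ satisfy $\epsilon_t/64<s\le\epsilon_t/32$, so that $|x-z|\le s$. We construct a vector of $V_t$. Perturb the common function of $S'$ by $\varphi=asP_{s,x}$, and perturb the private function of each $l\in S'$ as follows.

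- If $d_l^{t-1}\le16s$, add $-\varphi$.
- Otherwise, let $r_l$ be the largest element of $\mathcal R$ with $4r_l\le d_l^{t-1}$, so that $r_l\ge4s$. Add $-\varphi(q_l^t)P_{r_l,x}$, or nothing if $t\le0$.

In the first case the total perturbation of $g_l$ is zero. In the second, queries before iteration $t$ are at distance at least $3r_l$ from $x$, where both terms vanish. The terms also cancel at $q_l^t$, because $P_{r_l,x}=1$ wherever $\varphi\ne0$. So the perturbation belongs to $V_t$.

At $x$, the perturbation of every $g_l$ is nonnegative. It equals $as$ whenever $d_l^t>16s$, which by $(\mathrm A_t)$ holds for at least $N/2$ agents of $S'$. Hence $\bar g(x)$ changes by at least $\sigma as/2$.

It remains to bound the norm of the perturbation. By $(\mathrm A_{t-1})$, at most $16Ns/\epsilon_{t-1}$ agents fall in the first case. At most $8Nr/\epsilon_{t-1}$ agents have $r_l=r$: for $r\le1/8$ this follows from $d_l^{t-1}<8r$, and for larger $r$ it is trivial. The squared norm is therefore at most
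$$4+\frac{64Ns}{\epsilon_{t-1}}+4\sum_{r\in\mathcal R,\ r\ge4s}\frac{s^2}{r^2}\cdot\frac{8Nr}{\epsilon_{t-1}}\le4+\frac{80Ns}{\epsilon_{t-1}}\le4\Big(1+\frac N\Gamma\Big).$$
Dividing the change of $\bar g(x)$ by the norm and using (6), we get
$$\operatorname{sd}(i,t+h)\ge\frac{\sigma a\,\Gamma^h\epsilon_{t+h}}{256\sqrt{1+N/\Gamma}}\ge\frac{aQh\,\epsilon_{t+h}}{256\sqrt2}.$$
This proves (7).

*Step 4: few queries come close to $z$.* For $r\in\mathcal R$ define
$$Z_r=\sum_{t=1}^k\sum_{i\in U}\epsilon_t\,\mathbf 1\Big\{|\bar g(q_i^t)|\le Lr\ \text{ and }\ \operatorname{sd}(i,t)\ge\frac{aQh\,\epsilon_t}{400}\Big\}.$$
A Gaussian variable with standard deviation $v$ lies in $[-Lr,Lr]$ with probability at most $Lr/v$. Step 2 thus gives $\mathbb EZ_r\le800NkLr/(aQh)$. By Markov's inequality,
$$\Pr\{Z_r>Nr\text{ for some }r\in\mathcal R\}\le\frac{800|\mathcal R|kL}{aQh}=O(\log^{-2}n).\tag{8}$$

Suppose that $\mathcal E$ holds and that $Z_r\le Nr$ for all $r\in\mathcal R$. We prove $(\mathrm A_t)$ for $t\le k$ by induction. It is trivial for $t\le0$, and its inequality is trivial for $r\ge2\epsilon_t$.

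Let $r<2\epsilon_t$, and consider a query $q_i^{t'}$ with $i\in U$, $t'\le t$ and $|q_i^{t'}-z|\le r$. Since $\Gamma^h\ge Q\ge128$, we have $r\le\epsilon_{t'-h}/64$. By (3), (7) and the induction hypothesis, this query contributes $\epsilon_{t'}\ge\epsilon_t$ to $Z_r$. There are therefore at most $Nr/\epsilon_t$ such queries, which proves $(\mathrm A_t)$.

Finally, $N\epsilon/\epsilon_k<1$, so $(\mathrm A_k)$ shows that no agent of $U$ has queried within distance $\epsilon$ of $z$. After conditioning on $\mathcal E$, the probability in (8) is still at most $1/\log n$ for $n$ large. ∎

**Theorem IV.4.** *On a $(\sigma,h)$-separated network with $n$ large,*
$$\rho_{\rm ran}^{\,2h+1}\ge\frac{\sigma^3}{nh^2\log^{28}n}.$$

*Proof.* Lemmas IV.2 and IV.3, together with $h/k\le1/\log n$, give
$$(2h+1)\log\frac1{\rho_{\rm ran}}\le\frac{(1+1/\log n)\log\Gamma^{2h+1}+3\log(64n)/\log n}{1-1/\log n}.$$
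Since $\log\Gamma^{2h+1}=O(\log n)$, the right side equals $\log\Gamma^{2h+1}+O(1)$. The theorem follows from $\Gamma^{2h+1}=nh^2\sigma^{-3}\log^{27}n$. ∎

## V. Consequences for Networks and Dimensions

Taking $h=H$ and $\sigma$ bounded below, the results of Sections III and IV give (2). They also give the following rates.

**Corollary V.1.**

1. *If $T\ge D$, then $\theta/180\le\rho_{\rm det}\le\theta/2$, and for $n$ large*
$$n^{-1/3}\log^{-10}n\le\rho_{\rm ran}\le n^{-1/3}\log^3n.$$
*The two lower bounds hold for every $T$.*
2. *On every network with $n$ large, and for every $T$,*
$$\frac{\log n}{4H}\le\log\frac1{\rho_{\rm ran}}\le\frac{4\log n}H.$$
3. *Fix $\kappa$. Along paths, rings or square grids with $H\to\infty$,*
$$\log\frac1{\rho_{\rm det}}\sim\frac{\log H}H,\qquad\log\frac1{\rho_{\rm ran}}\sim\frac{\log(H\sqrt n)}H.$$

*Proof.* In each case the upper bounds on the rates come from Theorems III.1 and III.3. It remains to choose the sets in Theorems IV.1 and IV.4.

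For part 1, take any two disjoint sets of size $\lfloor n/2\rfloor$, so that $\sigma\ge1/3$, and use $h=1$. For part 2, take two agents at distance $D$, so that $\sigma=1/n$ and $h=H\le n$. For part 3 and any fixed $\eta>0$, these graphs have two sets at distance at least $(1-\eta)D$ with $\sigma$ bounded below. Apply the theorems and let $\eta\to0$. ∎

**Remark 1.** On a ring with fixed $T$ and $\kappa$, the optimal exponent is asymptotic to $2T(\log n)/n$ for deterministic algorithms and to $3T(\log n)/n$ for randomized ones. The guarantee in [1] has order at most $1/n^2$.

**Remark 2.** Remark 3 of [1] suggests that the benefit of increasing $T$ fades for that method. Part 1 gives a limit for all methods. No amount of communication brings a deterministic rate below $\theta/180$.

The advantage of randomization persists for $x\in\mathbb R^p$. Here Assumption 1 becomes $mI\preceq\nabla^2f_i\preceq LI$, with the local minimizers in the unit ball. We put $g_i=\nabla f_i$, and (3) still holds.

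**Theorem V.2.** *Theorems IV.1 and IV.4 hold in every dimension $p$. For fixed $p$ and $\kappa$, on every network with $n\ge n_0(p,\kappa)$,*
$$\log(1/\rho_{\rm ran})=\Theta\big((\log n)/H\big),$$
*with constants depending only on $p$.*

*Proof.* Extend a scalar instance by the known quadratic $\frac\mu2(x_2^2+\dots+x_p^2)$. An algorithm for the extended instance simulates one for the scalar instance, so the lower bounds carry over.

For the algorithm, suppose all values $g_i(x)$ are known at a common point $x$, and put $R=\|\bar g(x)\|/m$. The cube with center $x$ and side $2R$ contains $x^*$. Divide it into $M^p$ equal cubic cells, where $M=\lfloor(n/4)^{1/(2p+2)}\rfloor$. Each agent queries an independent uniform point $q_i$ of the cube. For each cell $I$, form
$$\hat g(I)=\bar g(x)+\frac{M^p}n\sum_i\mathbf 1\{q_i\in I\}\big(g_i(q_i)-g_i(x)\big).$$
Its expectation is the mean of $\bar g$ over $I$, and its mean squared deviation is at most $M^ppL^2R^2/n$.

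Put $\eta=\sqrt p\,LR/M$. By Chebyshev's inequality and a union bound, all deviations are at most $\eta$ with probability at least $1-M^{2p+2}/n\ge3/4$. In that case each $\hat g(I)$ is within $2\eta$ of the value of $\bar g$ at the center of $I$. That value has norm at most $\eta$ for the cell containing $x^*$. The center $y$ of a cell minimizing $\|\hat g(I)\|$ therefore satisfies
$$\|\bar g(y)\|\le5\eta=\frac{5\kappa\sqrt p}M\,\|\bar g(x)\|.$$

All agents now query $y$ and keep whichever of $x,y$ has the smaller $\|\bar g\|$. This epoch takes $2H$ iterations. By Markov's inequality, at least half of any given number of epochs succeed with probability at least $1/2$. Hence $\rho_{\rm ran}^{4H}\le5\kappa\sqrt p/M$, which gives the claim for $n\ge n_0(p,\kappa)$. ∎

## VI. Final Remarks

We have bounded the best linear rate for the scalar problem and iteration budget of [1]. When two constant fractions of the agents are $H$ iterations apart, the bounds in (2) match up to logarithmic factors. On every large network they determine the order of the best randomized exponent.

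The lower bounds concern guarantees that are uniform over the function class, as in [1]. They do not exclude superlinear convergence on one fixed smooth instance. Algorithm 2 uses long messages and needs $n$ large relative to $\kappa$, so it establishes what is attainable and is not proposed as a practical method.

Open questions include the exact logarithmic factors, the deterministic rate on arbitrary graphs, the sharp exponent in dimension $p\ge2$, and whether the randomized rate can be reached with short messages.
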